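\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vt}{\vartheta}
\newcommand{\mle}{\hat{\vartheta}_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{center}
{\Large\bf Heavy tails and large deviations in drift estimation\\[0.3em]
for a partially observed Ornstein--Uhlenbeck process}
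\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An Ornstein--Uhlenbeck signal is observed continuously in additive noise. The two driving noises are independent copies of a Gaussian process with stationary increments whose spectral density is an $A_2$ weight. This covers Brownian, fractional and mixed fractional noises. We study the maximum likelihood estimator of the drift over the whole half-line, all other coefficients being known.

For every fixed horizon, the tail of the estimator has the exact order $x^{-3/16}$. The estimator is asymptotically normal, but its moments of order $p$ converge only for $p<3/16$, and its mean is infinite even in the classical Kalman--Bucy model. We also prove a large deviation principle. Its rate function is given by formulas independent of the noise near the true value and at infinity. In between it can depend on the Hurst parameter: for a weak signal, it differs between Brownian noise and fractional noise with $H$ close to $0$ or $1$.
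\end{abstract}

\section{Introduction}

A recurring finding in the statistics of linear systems with Gaussian memory is that the maximum likelihood estimator (MLE) of the drift behaves as if the noise were white. For a fully observed Ornstein--Uhlenbeck process this holds for the limit variance \cite{KLB} and also for large deviations. The Brownian rate function of Florens-Landais and Pham \cite{FP} reappears for fractional Brownian motion (fBm) in \cite{BCS} and for mixed fBm in \cite{Mar}.

Less is known for the partially observed system
\begin{equation}\label{model}
\begin{cases}
\mathrm{d}X_t=-\vt X_t\dd t+\mathrm{d}V_t,\\
\mathrm{d}Y_t=\mu X_t\dd t+\mathrm{d}W_t,
\end{cases}
\qquad X_0=Y_0=0,\quad t\in[0,T],
\end{equation}
where $\mu\neq0$ is known and $\vt>0$ is estimated from $Y$. The Brownian case with a bounded parameter set is classical \cite{Kut}; see \cite{GG} for a recent extension to coupled systems. Brouste and Kleptsyna \cite{BK} treat fBm and obtain consistency, asymptotic normality and convergence of moments. Cai \cite{Cai} considers mixed fBm, with the MLE taken over all $\vt>0$, and arrives at the same normal limit. The Fisher information in \cite{BK,Cai} is the Brownian one,
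\begin{equation}\label{fisher}
\mathcal I(\vt)=\frac1{2\vt}-\frac{2\vt}{\alpha(\alpha+\vt)}+\frac{\vt^2}{2\alpha^3},
\qquad \alpha=\sqrt{\vt^2+\mu^2},
\end{equation}
as Whittle's formula would predict (see \cite{CK}).

The Fisher information describes the likelihood near the true value. We determine its global behaviour and answer two questions. Does the risk of the MLE converge to the value given by \eqref{fisher}? Does the independence of the noise extend to large deviations? Both answers are negative.

The following assumption is in force throughout.

\medskip\noindent
\textbf{(A)} $V$ and $W$ are independent copies of a continuous centred Gaussian process with
\[
\E W_tW_{t'}=\int_\R\frac{(e^{i\lambda t}-1)(e^{-i\lambda t'}-1)}{\lambda^2}\,w(\lambda)\dd\lambda,
\qquad
\sup_{I}\frac1{|I|^2}\int_I w\int_I\frac1w<\infty,
\]
where $w$ is even and known, and $I$ runs over bounded intervals.

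\medskip
This is Muckenhoupt's $A_2$ condition. It holds for fBm with any $H\in(0,1)$, where $w\propto|\lambda|^{1-2H}$. It is preserved by finite sums, so it holds for mixed fBm.

Let $\PP_s$ be the law of $Y$ when the drift is $s\ge0$, let $\mathbf Q$ be the law of $W$, and put $\ell(s)=\log(\mathrm d\PP_s/\mathrm d\mathbf Q)$. The MLE $\mle$ is any measurable maximiser of $\ell$ on $[0,\infty)$.

\begin{theorem}\label{T1}
Assume \textup{(A)} and fix $T>0$. Almost surely $\ell$ has infinitely many local maxima and attains its supremum. There are constants $0<c\le C<\infty$, depending on $T,\vt,\mu,w$, such that
\[
c\,x^{-3/16}\le\PP_\vt(\mle>x)\le C\,x^{-3/16},\qquad x\ge1 .
\]
\end{theorem}

To describe the dependence on $T$, set
\[
\alpha_s=\sqrt{s^2+\mu^2},\qquad
q_s(\lambda)=\frac{\mu^2}{\lambda^2+\alpha_s^2},\qquad
h_s=\frac1{1-q_s},\qquad h=h_\vt .
\]
On an object indexed by $s$, a prime means $\partial_s$. For a finitely supported signed measure $\nu$ on $[0,\infty)$ write $q_\nu=\int q_s\,\nu(\mathrm ds)$, and call $\nu$ \emph{admissible} if $1+hq_\nu>0$. For admissible $\nu$, and for $t\in\R$ with $1-thq_x'>0$, define
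\begin{align}
\Phi(\nu)&=\frac1{2\pi}\int_0^\infty\log(1+hq_\nu)\dd\lambda-\frac12\int(\alpha_s-s)\,\nu(\mathrm ds),
&\cJ_\infty&=\sup_{\nu\ge0}\Phi(\nu),\\
\phi_x(t)&=\frac1{2\pi}\int_0^\infty\log(1-thq_x')\dd\lambda-\frac t2\Big(1-\frac x{\alpha_x}\Big),
&\cJ_0(x)&=\sup_t\phi_x(t).
\end{align}
None of these quantities involves $w$.

\begin{theorem}\label{T2}
Assume \textup{(A)}. Under $\PP_\vt$, the MLE satisfies the large deviation principle on the compact space $[0,\infty]$, with speed $T$ and with the rate function $\cJ$ given by \eqref{rate}. Moreover:
\begin{itemize}
\item[(a)] $\cJ=\cJ_0$ on a neighbourhood of $\vt$, which may depend on $w$.
\item[(b)] $\cJ(\infty)=\cJ_\infty$, and $\frac{(\alpha-\vt)^2}{8(\alpha+\vt)}\le\cJ_\infty\le\frac{(\alpha-\vt)^2}{4\alpha}$. For every $\eps>0$ there are $x_0,T_0$ such that
\begin{equation}\label{far}
e^{-T(\cJ_\infty+\eps)}x^{-3/16}\le\PP_\vt(\mle>x)\le e^{-T(\cJ_\infty-\eps)}x^{-3/16},
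\qquad x\ge x_0,\ T\ge T_0 .
\end{equation}
\item[(c)] Fix a sufficiently small value of $|\mu|/\vt$. Then $\cJ(3\vt)=\cJ_0(3\vt)$ for Brownian noise, while $\cJ(3\vt)<\cJ_0(3\vt)$ for fBm with $H$ close enough to $0$ or $1$. The strict inequality also holds for mixed fBm if $H$ is close enough to $1$ and $\vt$ is small enough, depending on $H$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Assume \textup{(A)}. Then $\sqrt T(\mle-\vt)\Rightarrow\mathcal N(0,\mathcal I(\vt)^{-1})$. The absolute moment of order $p>0$ converges to that of the limit if $p<3/16$. It is infinite for every $T$ if $p\ge3/16$.

If the likelihood is maximised over $[0,e^{\gamma T}]$ only, with $\gamma>0$, the normal limit is unchanged. The absolute moment of order $p$ then converges to that of the limit if $\gamma(p-\frac3{16})<\cJ_\infty$, and tends to infinity if $\gamma(p-\frac3{16})>\cJ_\infty$.
\end{theorem}

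In particular, convergence of all moments as in \cite{BK} requires a restriction of the parameter set. To our knowledge, Theorems~\ref{T1} and \ref{T2} and the moment thresholds are new even for Brownian noise.

The exponent comes from random polynomials. On a logarithmic scale in $s$, the normalised log-likelihood approaches the stationary Gaussian process with covariance $\operatorname{sech}(u/2)$, and the MLE is large when this process stays negative for a long time. Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} used strong approximation to show that the same process governs the absence of real zeros of Kac polynomials; see also \cite{GM}. Its persistence exponent $3/16$ was found by Poplavskyi and Schehr \cite{PS}, and we use the sharp asymptotics of FitzGerald, Tribe and Zaboronski \cite{FTZ}. The invariance principles of \cite{DPSZ,GM} preserve the exponent only. The barrier estimate of Section~\ref{sec:tail} lets us preserve the order of the probability.

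Section~\ref{sec:rep} reduces the model to a diagonal one, up to operators of bounded rank. This is an operator version of the two-dimensional state representation used in \cite{KLB,BK,Cai}, and it requires no Riccati equation. Section~\ref{sec:lik} studies the likelihood, and Section~\ref{sec:tail} proves Theorem~\ref{T1}. Theorem~\ref{T2} is proved in Sections~\ref{sec:ldp} and \ref{sec:rate}, and Theorem~\ref{T3} in Section~\ref{sec:mom}.

\section{Spectral representation of the model}\label{sec:rep}

The time change $t\mapsto at$ preserves (A), divides $T$ by $a$, and multiplies $\vt$, $\mu$ and $\mle$ by $a$. We may therefore assume $T\ge2$. From now on, constants $c,C$ do not depend on $T$ or $s$ unless indicated. We write $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\rm HS}$ for the trace and Hilbert--Schmidt norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\subsection{The noise space and the integration operator}

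Let $\cH$ be the real Hilbert space of $f\in L^2(w)$ with $f(-\lambda)=\overline{f(\lambda)}$, complexified when necessary. We identify a piecewise $C^1$ function $\varphi$ of compact support with $\hat\varphi(\lambda)=\int e^{i\lambda t}\varphi(t)\dd t$. Then $W(\varphi)=\int\varphi\dd W$ has variance $\|\varphi\|^2$. The closures of the functions supported in $[0,T]$, $[0,\infty)$ and $(-\infty,0]$ are denoted by $\cH_T$, $\cH_+$ and $\cH_-$. The translations $\tau_t\varphi=\varphi(\cdot-t)$ are unitary and tend to zero weakly as $|t|\to\infty$.

Under (A), the Hilbert transform and the maximal operator are bounded on $L^2(w^{\pm1})$ \cite{HMW,Muc}. The first fact says that $\varphi\mapsto\varphi\mathbf 1_{[0,\infty)}$ is bounded on $\cH$. The second, applied to $\mathbf 1_{[n,n+1]}$, gives
\begin{equation}\label{poisson}
\int_\R\frac{w(\eta)^{\pm1}}{1+(\eta-n)^2}\dd\eta\le C\int_n^{n+1}w^{\pm1}.
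\end{equation}
For $z\in\mathbb C$ and $\varphi\in\cH_T$ put
\begin{equation}\label{Rz}
R_z\varphi(t)=\mathbf 1_{\{t\ge0\}}\int_0^\infty e^{-zr}\varphi(t+r)\dd r,
\qquad\text{so that}\qquad
\widehat{R_z\varphi}(\lambda)=\frac{\hat\varphi(\lambda)-\hat\varphi(iz)}{z+i\lambda}.
\end{equation}
Only $r\le T$ contributes to the integral. Hence every $R_z$ is bounded on $\cH_T$, and
\begin{equation}\label{Rnorm}
\|R_z\|\le C\min(T,1/\operatorname{Re}z),\qquad\operatorname{Re}z\ge0 .
\end{equation}
With $J=R_0$ we have $(I+zJ)^{-1}=I-zR_z$. Thus $J$ is quasinilpotent, $R_z=J(I+zJ)^{-1}$ and $R_s'=-R_s^2$.

\begin{lemma}\label{L:J}
The operator $J$ is Hilbert--Schmidt on $\cH_T$, and $J+J^*$ has rank at most $2$.
\end{lemma}

\begin{proof}
Parseval's identity and the Cauchy--Schwarz inequality give
\[
|\hat\varphi(\lambda)|^2\le C_T\,m(\lambda)\|\varphi\|^2,\qquad
m(\lambda)=\int\frac{w(\eta)^{-1}}{1+(\eta-\lambda)^2}\dd\eta .
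\]
Use \eqref{Rz} for $|\lambda|\ge1$ and the boundedness of $J$ for $|\lambda|<1$. The functional $\varphi\mapsto\widehat{J\varphi}(\lambda)$ then has squared norm at most $C_T(1+m(\lambda))/(1+\lambda^2)$. This is integrable against $w$, since $\int_n^{n+1}mw\le C$ by \eqref{poisson} and (A). So $J$ is Hilbert--Schmidt.

On the closed hyperplane $\hat\varphi(0)=0$, $J$ is division by $i\lambda$. The bilinear form of $J+J^*$ vanishes there, which gives the rank bound.
\end{proof}

\subsection{Counting the eigenfrequencies}

Let $S=(J-J^*)/2$ and $S_z=S(I+zS)^{-1}$ for $\operatorname{Re}z>0$ or $z=0$. Then $R_z-S_z$ has rank at most $2$, and $\|S_z\|\le1/\operatorname{Re}z$. Let $e_k$ be orthonormal eigenvectors of $S^*S$ for its nonzero eigenvalues $\lambda_k^{-2}$, where $0<\lambda_1\le\lambda_2\le\cdots$. By \eqref{Rnorm}, $\lambda_1\ge c/T$.

We write $f(\Lambda)$ for the operator equal to $f(\lambda_k)$ on $e_k$ and to $f(\infty)$ on $\ker S$. For example, $S_s^*S_s=(\Lambda^2+s^2)^{-1}$. Put $N(\lambda)=\#\{k:\lambda_k\le\lambda\}$.

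\begin{lemma}\label{L:N}
For all $\lambda>0$, we have $|N(\lambda)-T\lambda/\pi|\le C(T\lambda)^{2/3}$ and $N(\lambda)\le CT\lambda$.
\end{lemma}

\begin{proof}
Let a tilde denote conjugation by the unitary time reversal $t\mapsto T-t$. The operator $(J+\tilde J)\varphi=\hat\varphi(0)\mathbf 1_{[0,T]}$ has rank one and trace $T$. The operator $R_z-J=-zJR_z$ is trace class and quasinilpotent, so its trace is zero by Lidskii's theorem. Therefore $\tr(R_z+\tilde R_{\bar z})=T$. The differences $R_z-S_z$ and $\tilde R_{\bar z}-S_z^*$ have rank at most $3$ and norm at most $C/\operatorname{Re}z$, whence
\[
|\tr(S_z+S_z^*)-T|\le C/\operatorname{Re}z .
\]
Let $\mathsf m$ be the counting measure of the real numbers $T\lambda$ for which $1/(i\lambda)$ is an eigenvalue of $S$. Let $P_y$ be the Poisson kernel. With $z=(y-ix)/T$, the last bound reads
\[
(P_y*\mathsf m)(x)=\frac1{2\pi}+O(1/y).
\]
In particular, an interval of length $y\ge1$ has mass $O(y)$.

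Integrate over $|x|\le a=T\lambda$, with $1\le y\le a$. The function $P_y*\mathbf 1_{[-a,a]}$ differs from $\mathbf 1_{[-a,a]}$ by at most $C\min(1,y/||x|-a|)$, and by at most $Cay/x^2$ for $|x|\ge2a$. Hence
\[
N(\lambda)=\mathsf m([-a,a])=a/\pi+O\big(a/y+y\log(2+a)\big).
\]
Taking $y=\sqrt a$ settles the case $a\ge1$. For $a\le1$, $N$ is bounded, and it vanishes when $a<c$.
\end{proof}

Integration by parts now gives, if $f(\infty)=0$ and $\int_0^\infty\lambda|\partial_\lambda f|\dd\lambda<\infty$,
\begin{equation}\label{szego}
\Big|\sum_kf(\lambda_k)-\frac T\pi\int_0^\infty f\dd\lambda\Big|\le CT^{2/3}\int_0^\infty\lambda^{2/3}|\partial_\lambda f|\dd\lambda .
\end{equation}

\section{Likelihood ratio and its long-time behaviour}\label{sec:lik}

\subsection{The likelihood as a quadratic form}

Let $Y$ be a centred Gaussian linear process on $\cH_T$. For a symmetric trace class operator $A=\sum a_iv_i\otimes v_i$, with orthonormal $v_i$, write $A[Y]=\sum a_iY(v_i)^2$. We use the standard bounds
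\begin{equation}\label{quad}
\|A[Y]-\E A[Y]\|_p\le C_p\|A\|_{\rm HS},\qquad \|A[Y]\|_p\le C(\|A\|_{\tr}+p\|A\|),
\end{equation}
whose constants depend on the norm of the covariance operator of $Y$.

Under $\PP_s$ we have $Y(\varphi)=W(\varphi)+\mu V(R_s\varphi)$. The covariance operator is $\Sigma_s=I+\mu^2R_s^*R_s$, a trace class perturbation of $I$. By the Feldman--H\'ajek theorem $\PP_s\sim\mathbf Q$, and
\begin{equation}\label{lik}
\ell(s)=\tfrac12B_s[Y]-\tfrac12\log\det\Sigma_s,\qquad B_s=I-\Sigma_s^{-1}\ge0 .
\end{equation}
We can write $B_s=\mu^2R_s^*(I+\mu^2R_sR_s^*)^{-1}R_s=J^*\Omega_sJ$, where $\Omega_s\ge0$ is bounded and analytic in $s$. Hence
\begin{equation}\label{zeta}
B_s[Y]=\ip{\Omega_s\zeta}{\zeta},
\end{equation}
where $\zeta$ is the Gaussian vector in $\cH_T$ defined by $\ip\zeta\varphi=Y(J^*\varphi)$. This fixes a smooth version of $\ell$.

\begin{lemma}\label{L:B}
For $s\ge0$,
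\begin{gather}
\|B_s\|+\|B_s-q_s(\Lambda)\|_{\tr}\le C\alpha_s^{-2},\qquad
\|B_s'\|+\|B_s'-q_s'(\Lambda)\|_{\tr}\le C\alpha_s^{-3},\label{B1}\\
\|B_s\|_{\tr}\le CT\alpha_s^{-1},\qquad\|B_s'\|_{\tr}\le CT\alpha_s^{-2},\qquad
\|B_s'\|_{\rm HS}\le C\sqrt T\alpha_s^{-5/2},\label{B2}\\
\Big|\log\det\Sigma_s-\sum_k\log h_s(\lambda_k)\Big|\le C\alpha_s^{-2}\log T.\label{B3}
\end{gather}
Moreover, $T^{-1}\log\det\Sigma_s\to\alpha_s-s$ uniformly in $s\ge0$.
\end{lemma}

\begin{proof}
The operator $\Sigma_s-h_s(\Lambda)=\mu^2(R_s^*R_s-S_s^*S_s)$ has rank at most $4$. So does $B_s-q_s(\Lambda)$, and its derivative has rank at most $8$. We have $\|B_s\|\le\min(1,C/s^2)$ and
\begin{equation}\label{Bprime}
B_s'=-\Sigma_s^{-1}R_s^*B_s-B_sR_s\Sigma_s^{-1},\qquad \mu^2\|R_s\Sigma_s^{-1}\|^2\le\|B_s\|.
\end{equation}
This proves \eqref{B1}. Then \eqref{B2} follows from $N(\lambda)\le CT\lambda$ and $|q_s'|\le2q_s/\alpha_s$.

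Both $\Sigma_s$ and $h_s(\Lambda)$ have spectrum in $[1,1+C\min(T^2,s^{-2})]$, so the rank bound gives \eqref{B3}. The last claim follows from \eqref{szego}, since $|\partial_\lambda\log h_s|\le2q_s/\lambda$ and $\int_0^\infty\log h_s\dd\lambda=\pi(\alpha_s-s)$.
\end{proof}

\subsection{A law of large numbers}

Call a $C^1$ function $g:[0,\infty)\to(0,\infty)$ \emph{regular} if $|g-1|+(1+\lambda)|\partial_\lambda g|=O((1+\lambda)^{-b})$ for some $b>1/2$. Let $\PP^g\sim\mathbf Q$ be the centred Gaussian law with covariance $g(\Lambda)$, and put
\[
L(s;g)=\frac1{2\pi}\int_0^\infty\big(gq_s+\log(1-q_s)\big)\dd\lambda,\qquad
K(g)=\frac1{2\pi}\int_0^\infty\Big(\frac gh-1-\log\frac gh\Big)\dd\lambda .
\]
With the conventions $h_\infty=1$ and $L(\infty;g)=0$, we have for $0<x\le\infty$
\begin{equation}\label{ident}
L(x;h_x)-L(s;h_x)=\frac1{2\pi}\int_0^\infty\Big(\frac{h_x}{h_s}-1-\log\frac{h_x}{h_s}\Big)\dd\lambda>0,\qquad s\neq x .
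\end{equation}

\begin{lemma}\label{L:LLN}
Fix a regular $g$, $0\le\kappa<3/2$ and $p\ge1$. Under $\PP^g$,
\[
\Big\|\sup_{s\ge0}\alpha_s^\kappa\,|\ell(s)-TL(s;g)|\Big\|_p\le CT^{2/3}.
\]
The same holds under $\PP_\vt$ with $g=h$. For any events $E_T$,
\begin{equation}\label{entropy}
\PP^g(E_T)\to1\quad\Longrightarrow\quad\PP_\vt(E_T)\ge e^{-TK(g)-o(T)} .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{L:B}, in both cases $\E\ell(s)=\frac12\sum_kf_s(\lambda_k)+O(\alpha_s^{-2}\log T)$, where $f_s=(g-1)q_s+q_s+\log(1-q_s)$. Since $|\partial_\lambda f_s|\le C\lambda^{-3/2}q_s+2q_s^2/\lambda$, the bound \eqref{szego} gives
\[
|\E\ell(s)-TL(s;g)|\le CT^{2/3}\alpha_s^{-11/6}.
\]
The weighted supremum of $|\ell-\E\ell|$ is at most $\int_0^\infty\alpha_r^\kappa|B_r'[Y]-\E B_r'[Y]|\dd r$. Its $L^p$ norm is $O(\sqrt T)$ by \eqref{quad} and \eqref{B2}.

The relative entropy of $\PP^g$ with respect to $\PP_\vt$ is
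\[
\mathrm{Ent}=\tfrac12\sum_k(g-1-\log g)(\lambda_k)-\E^g\ell(\vt)=TK(g)+o(T).
\]
Now \eqref{entropy} follows from the entropy inequality $\log\PP_\vt(E)\ge-(\mathrm{Ent}+\log2)/\PP^g(E)$.
\end{proof}

\subsection{The two ends of the observation interval}

Operators of bounded rank do not affect Lemma~\ref{L:LLN}, but a few outlying eigenvalues can affect large deviations \cite{BGR}. We locate them at the two ends of $[0,T]$, as in the finite section method for Toeplitz matrices \cite{BS}.

Let $s>0$ and $r_s=1/(s+i\lambda)\in\cH$. Formula \eqref{Rz} defines a bounded operator on $\cH_+$. Hence $\hat\varphi(is)=\ip\varphi{k_s}$ for some $k_s\in\cH_+$, and
\begin{equation}\label{rk}
R_s\varphi=r_s\varphi-\ip\varphi{k_s}r_s,\qquad\varphi\in\cH_+ ,
\end{equation}
with multiplication in the variable $\lambda$. Consequently $\Sigma_s$ is the compression to $\cH_T$ of an operator $h_s+F_s\ge I$ on $\cH$, where $F_s$ has finite rank and does not depend on $T$.

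Let $\Sigma_s^+$ be the compression of $h_s+F_s$ to $\cH_+$, and $\Sigma_s^-$ that of $h_s$ to $\cH_-$. With $\Pi_T$ the orthogonal projection onto $\cH_T$, define
\[
\cH_\partial=\cH_+\oplus\cH_-,\qquad
\sB_s=I-(\Sigma_s^+\oplus\Sigma_s^-)^{-1},\qquad
\iota_T(y_+,y_-)=\Pi_T(y_++\tau_Ty_-).
\]

\begin{lemma}\label{L:ends}
The family $\sB_s$ extends to a Lipschitz family on $[0,\infty)$, with $\|\sB_s\|\le C\alpha_s^{-2}$. For each $s\ge0$, as $T\to\infty$:
\begin{itemize}
\item[(i)] $\ip{\iota_Ty}{\iota_T\tilde y}\to\ip y{\tilde y}$ and $\|B_s\iota_Ty-\iota_T\sB_sy\|\to0$ for $y,\tilde y\in\cH_\partial$;
\item[(ii)] if $\psi_T\in\cH_T$ is a bounded sequence and $\iota_T^*\psi_T\to0$ weakly, then $\|B_s\psi_T-q_s\psi_T\|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s>0$ first. The projections $\Pi_T$ and $\tau_{-T}\Pi_T\tau_T$ converge strongly to those onto $\cH_+$ and $\cH_-$. Also $\tau_T\to0$ weakly, so $F_s\tau_T\to0$ strongly. Therefore
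\[
\iota_Ty=y_++\tau_Ty_-+o(1),\qquad \Sigma_s\iota_Ty=\iota_T(\Sigma_s^+\oplus\Sigma_s^-)y+o(1).
\]
Since $\|\Sigma_s^{-1}\|\le1$, (i) follows.

In (ii), both $\psi_T$ and $\tau_{-T}\psi_T$ tend to zero weakly in $\cH$. By \eqref{rk}, the distance from $r_{\alpha_s}\psi_T$ to $\cH_T$ tends to zero. By time reversal, so does the distance from $\bar r_{\alpha_s}\psi_T$. As $q_s$ is a multiple of $r_{\alpha_s}+\bar r_{\alpha_s}$, we get
\[
\tilde\psi_T:=\Pi_T(1-q_s)\psi_T=(1-q_s)\psi_T+o(1).
\]
Thus $\Sigma_s\tilde\psi_T=\Pi_T(h_s+F_s)\tilde\psi_T=\psi_T+o(1)$, which gives (ii).

By (i), the norm and Lipschitz bounds in \eqref{B1} pass to $\sB_s$. They are uniform in $T$, so both statements extend to $s=0$.
\end{proof}

\section{Gaussian approximation and the tail of the estimator}\label{sec:tail}

\subsection{Persistence below a moving barrier}

For a Brownian motion $\beta$, the process
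\[
G(u)=\frac2{\sqrt\pi}\int_0^\infty\frac{e^{3u/2}}{t^2+e^{2u}}\dd\beta_t
\]
is stationary with covariance $k(u)=\operatorname{sech}(u/2)$. It has the law of $\sqrt{1-x^2}\sum_na_nx^n$ at $x=\tanh(u/2)$, where the $a_n$ are independent standard normal variables. By \cite[Section~3.1]{FTZ}, the probability that this series has no zero in $[-1+2\eps,1-2\eps]$ is asymptotic to a positive constant times $\eps^{3/8}$. Hence
\begin{equation}\label{FTZ}
ce^{-3l/16}\le\PP(G\le0\text{ on }[0,l])\le Ce^{-3l/16},\qquad l\ge0 .
\end{equation}

For a compact interval $U\subset[0,\infty)$ and a continuous $b:U\to[-1,\infty)$, call $\cE_b=\{G\le b\text{ on }U\}$ a \emph{barrier event}. The dependence of persistence exponents on a constant level is studied in \cite{FFM}. We need the following local estimate.

\begin{lemma}\label{L:bar}
There is an absolute constant $C$ such that, for every barrier event and every continuous $f\ge0$,
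\[
\PP(\cE_{b+f})\le\PP(\cE_b)\exp\Big(C\sum_{j\in\mathbb Z}\sup_{U\cap[j,j+1]}f\Big).
\]
\end{lemma}

\begin{proof}
By continuity of the paths we may replace $U$ by a finite subset $F$, on which the covariance is nonsingular. The function $\Psi(b)=\log\PP(\cE_b)$ on $\R^F$ is smooth and nondecreasing. It is concave by Pr\'ekopa's theorem. With $\pi_u=\partial\Psi/\partial b_u\ge0$, concavity gives $\Psi(b+f)\le\Psi(b)+\sum\pi_uf(u)$. So it suffices to bound $\pi(I)=\sum_{u\in F\cap I}\pi_u$ for unit intervals $I$.

For $v\in F\cap I$, the Cameron--Martin formula gives $\PP(\cE_{b+tk(\cdot-v)})=\E[e^{-tG(v)-t^2/2};\cE_b]$. Differentiating at $t=0$,
\[
m(v):=-\E[G(v)\mid\cE_b]=\sum_u\pi_uk(u-v)\ge k(1)\pi(I).
\]
Harg\'e's inequality \cite{Har} states that $\E[\varphi(G-\E[G|\cE])\mid\cE]\le\E\varphi(G)$ for a centred Gaussian vector $G$, a convex function $\varphi$ and a convex event $\cE$. Therefore
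\[
\E\Big[\max_{F\cap I}|G+m|\ \Big|\ \cE_b\Big]\le a:=\E\max_{[0,1]}|G|.
\]
Suppose $k(1)\pi(I)\ge2a+2$. Then, with conditional probability at least $1/2$, we have $G\le2a-m\le-2\le b-1$ on $F\cap I$. By concavity,
\[
-\log2\le\Psi(b-\mathbf 1_I)-\Psi(b)\le-\pi(I)\le-2,
\]
a contradiction. Hence $\pi(I)\le(2a+2)/k(1)$.
\end{proof}

\subsection{Coupling the likelihood with $G$}

Put $I_0=[0,1]$ and $I_j=[2^{j-1},2^j]$ for $j\ge1$. Let $\chi_k$ be independent $\chi^2_1$ variables, and $U_m=\sum_{k\le m}(\chi_k-1)/\sqrt2$. We couple the increments of $U$ and $\beta$ on each $I_j$ by the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}, independently for different $j$. On a block of $m$ steps, the maximal error exceeds $C\log m+x$ with probability at most $Ce^{-cx}$.

Let $\mathcal F_j$ be generated by both sets of increments on $I_j$. The $\mathcal F_j$-measurable variable
\[
\Delta_j=\max_{m,m'\in I_j\cap\mathbb Z}|U_m-U_{m'}-\beta_m+\beta_{m'}|
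+\sup_{t,t'\in I_j}\frac{|\beta_t-\beta_{t'}|}{\sqrt{1+|t-t'|}}
\]
satisfies $\|\Delta_j\|_p\le C_p(j+1)$; for the second term this is a Gaussian union bound.

Define a standard Gaussian process $\xi$ on $\cH_T$ by $\xi(e_k)=\pm\sqrt{\chi_k}$, with independent fair signs. Coordinates in $\ker S$ are defined in the same way from further independent $\chi^2_1$ variables, which we adjoin to $\mathcal F_0$.

Let $G_j$ be the part of the integral defining $G$ that comes from $I_j$. Integration by parts gives
\begin{equation}\label{Gj}
|G_j(u)|\le CM_je^{-|u-j\log2|/2},\qquad u\ge0,
\end{equation}
where $M_j$ is $\mathcal F_j$-measurable and distributed as $\max_{[0,1]}|\beta|$. We measure errors in the norm
\[
\tn Z_p=\sup_\cE\E[|Z|^p\mid\cE]^{1/p},
\]
where $\cE$ runs over all barrier events and the sure event.

\begin{lemma}\label{L:cond}
Let $p\ge1$. If $Z$ is $\mathcal F_j$-measurable, then $\tn Z_p\le C\|Z\|_{2p}$, uniformly in $j$. If $A$ is symmetric and trace class, then $\tn{A[\xi]}_p\le C_p\|A\|_{\tr}$.
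\end{lemma}

\begin{proof}
Take a copy $(\tilde G_j,\tilde M_j)$ of $(G_j,M_j)$ independent of everything else. The process $G-G_j+\tilde G_j$ has the law of $G$ and is independent of $\mathcal F_j$. On $\cE_b\cap\{\tilde M_j\le1\}$ it lies below $b(u)+C(1+M_j)e^{-|u-j\log2|/2}$. By Lemma~\ref{L:bar},
\[
\PP(\cE_b\mid\mathcal F_j)\le Ce^{CM_j}\PP(\cE_b).
\]
The Cauchy--Schwarz inequality gives the first claim.

For a unit vector $v$ with coordinates $v_k$, Khintchine's inequality in the signs yields
\[
\tn{\xi(v)^2}_p\le C_p\tn{\textstyle\sum_kv_k^2\chi_k}_p\le C_p .
\]
Summing over the eigenvectors of $A$ gives the second claim.
\end{proof}

In the next two propositions, $\Sigma$ is a positive invertible operator on $\cH_T$, and $n\ge T$ is a number with $\|\Sigma-I\|_{\tr}\le n$. We denote by $\PP^\Sigma$ the centred Gaussian law with covariance $\Sigma$, realised by $Y(\varphi)=\xi(\Sigma^{1/2}\varphi)$. The constants do not depend on $\Sigma$ or $n$. Put
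\[
u(s)=\log(T\alpha_s/\pi),\qquad\sigma(s)=\mu^2\sqrt{T/8}\,\alpha_s^{-3/2},\qquad u_1=u(n^6)>0 .
\]

\begin{proposition}\label{P:approx}
There is a random variable $\Xi\ge0$, with $\tn\Xi_4\le C$, such that
\[
\Big|\frac{\ell(s)}{\sigma(s)}-G(u(s))\Big|\le\Xi\,e^{-(u(s)-u_1)/10},\qquad s\ge n^6 .
\]
\end{proposition}

\begin{proof}
Set $A_s=\Sigma^{1/2}B_s\Sigma^{1/2}-q_s(\Lambda)$. By \eqref{B3} and $N(\lambda)\le CT\lambda$, for $s\ge1$,
\begin{equation}\label{split}
\ell(s)=-\frac1{\sqrt2}\int_0^\infty U_{N(\lambda)}\,\partial_\lambda q_s\dd\lambda+\tfrac12A_s[\xi]+O(Ts^{-2}),
\end{equation}
where the remainder is deterministic.

The variable $\Xi_0=\sum_j2^{-j/20}\Delta_j$ satisfies $\tn{\Xi_0}_4\le C$ by Lemma~\ref{L:cond}. With $t=T\lambda/\pi$, Lemma~\ref{L:N} gives
\[
|U_{N(\lambda)}-\beta_t|\le C(1+t)^{1/3}\sum_{2^j\le C(1+t)}\Delta_j\le C\Xi_0(1+t)^{2/5}.
\]
Replacing $U_{N(\lambda)}$ by $\beta_t$ turns the first term of \eqref{split} into $\sigma(s)G(u(s))$. The error is at most $C\Xi_0\sigma(s)(T\alpha_s)^{-1/10}$.

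Next, $\|\Sigma^{1/2}-I\|_{\tr}\le n$ and $\|\Sigma^{1/2}\|\le\sqrt{1+n}$, so $\|A_s'\|_{\tr}\le Cn^{3/2}s^{-3}$ by \eqref{B1}. Since $A_s\to0$ in trace norm,
\[
\sup_{s\ge1}s^{7/4}|A_s[\xi]|\le\int_1^\infty r^{7/4}|A_r'[\xi]|\dd r=:n^{3/2}\Xi_1,
\qquad\tn{\Xi_1}_4\le C .
\]
After division by $\sigma(s)$, the last two terms of \eqref{split} are at most $C(1+\Xi_1)(s/n^6)^{-1/4}$. It remains to note that $s/n^6\asymp e^{u(s)-u_1}$.
\end{proof}

\subsection{The exponent $3/16$}

Introduce the events
\[
\cA_x=\Big\{\sup_{s\ge x}\ell(s)\ge\sup_{s\le x}\ell(s)\Big\},\qquad
\cD[a,x]=\{\ell\le0\text{ on }[a,x]\}.
\]

\begin{proposition}\label{P:tail}
There is a constant $K_0\ge1$ such that
\[
\PP^\Sigma(\cA_x)\le C(x/n^6)^{-3/16}\quad(x\ge1),\qquad
\PP^\Sigma(\cD[K_0n^6,x])\ge cx^{-3/16}\quad(x\ge K_0n^6).
\]
\end{proposition}

\begin{proof}
We may assume $x\ge n^6$. Put $u_2=u(x)$ and $l=u_2-u_1$, so that $e^l\asymp x/n^6$. By \eqref{Gj},
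\[
Z:=\Xi+\sup_{u\ge u_2}e^{-3(u-u_2)/2}|G(u)|\le\Xi+C\sum_jM_je^{-|u_2-j\log2|/2}.
\]
Thus $\tn Z_4\le C$. Since $\sigma$ is proportional to $e^{-3u/2}$, Proposition~\ref{P:approx} shows that $\cA_x$ implies
\[
G\le Zf\ \text{ on }[u_1,u_2],\qquad f(u)=e^{-(u-u_1)/10}+e^{-(u_2-u)/10}.
\]
For $t\ge1$, remove a length $10\log t$ from each end of $[u_1,u_2]$. On the remaining interval, $tf$ has the same form as $f$. Lemma~\ref{L:bar} and \eqref{FTZ} give $\PP(\cE_{tf})\le Ct^{15/4}e^{-3l/16}$. This bound is trivial if nothing remains. By Markov's inequality conditional on each barrier event,
\[
\PP^\Sigma(\cA_x)\le\PP(\cE_f)+\sum_{m\ge0}\PP(\cE_{2^{m+1}f},\,Z\ge2^m)
\le Ce^{-3l/16}\Big(1+\sum_{m\ge0}2^{15m/4-4m}\Big).
\]

For the lower bound, let $u_0=u(K_0n^6)$ and $b(u)=-e^{-(u-u_0)/10}$ on $[u_0,u_2]$. Lemma~\ref{L:bar} with $f=-b$, together with \eqref{FTZ}, gives $\PP(\cE_b)\ge cx^{-3/16}$. For large $K_0$, the event $\{\Xi\le e^{(u_0-u_1)/10}\}$ has conditional probability at least $1/2$ given $\cE_b$. The two events together imply $\cD[K_0n^6,x]$.
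\end{proof}

By \eqref{zeta}, each $\cD[a,x]$ says that $\zeta$ lies in a closed symmetric convex set. Royen's Gaussian correlation inequality \cite{Roy,LM} states that such events are positively correlated under a centred Gaussian law. Hence
\begin{equation}\label{GCI}
\PP_\vt(\cD[0,x])\ge\PP_\vt(\cD[0,a])\,\PP_\vt(\cD[a,x]),\qquad0\le a\le x .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $\Sigma=\Sigma_\vt$; by \eqref{Rnorm} and \eqref{B2} we may take $n=CT$. The process $G$ is mixing. Almost surely, it is therefore unbounded above and below on $[0,\infty)$, and $G(u)=O(u)$ by the Borel--Cantelli lemma. By Proposition~\ref{P:approx}, $\ell(s)\to0$ and $\ell$ takes both signs at arbitrarily large $s$. So $\ell$ has infinitely many local maxima, and its supremum is positive and attained. In particular, almost surely,
\begin{equation}\label{sandwich}
\cD[0,x]\subset\{\mle>x\}\subset\cA_x .
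\end{equation}
On a compact interval $[0,a]$, $\|\Omega_s\|$ is bounded and $\log\det\Sigma_s$ is bounded away from zero. Thus $\cD[0,a]$ contains an event $\{\|\zeta\|\le\delta\}$, which has positive probability. Proposition~\ref{P:tail} and \eqref{GCI}, with $a=K_0n^6$, complete the proof.
\end{proof}

\section{Laplace transform and the large deviation principle}\label{sec:ldp}

\subsection{The likelihood process}

Let $\mathcal C_0$ be the space of continuous functions on $[0,\infty]$ that vanish at $\infty$, with the uniform norm. Define the convex functional
\[
K^*(f)=\sup_{\nu\text{ admissible}}\Big(\Phi(\nu)-\int f\dd\nu\Big),\qquad f\in\mathcal C_0 .
\]
The inequality $\log a\le a-1$, with $a=(g/h)(1+hq_\nu)$, gives
\begin{equation}\label{KK}
K^*(L(\cdot;g))\le K(g).
\end{equation}
For admissible $\nu$, the function $g_\nu=h/(1+hq_\nu)$ is regular, and direct computation gives
\begin{equation}\label{grad}
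\frac{\partial\Phi}{\partial\nu(\{s\})}=L(s;g_\nu),\qquad K(g_\nu)=\Phi(\nu)-\int L(s;g_\nu)\,\nu(\mathrm ds).
\end{equation}
We define $B_\nu$ and $\sB_\nu$ in the same way as $q_\nu$.

Fix an orthonormal basis $(\mathsf e_j)$ of $\cH_\partial$ and use it to embed $\cH_\partial$ in $\R^{\mathbb N}$. Put $\eta_T=(T^{-1/2}Y(\iota_T\mathsf e_j))_{j\ge1}$.

\begin{proposition}\label{P:LDP}
Under $\PP_\vt$, the pair $(\eta_T,\ell/T)$ satisfies the large deviation principle in $\R^{\mathbb N}\times\mathcal C_0$, with speed $T$ and good rate function
\[
\mathsf I(y,F)=K^*\big(F-\tfrac12\ip{\sB_\cdot y}y\big)+\tfrac12\ip{(I-\sB_\vt)y}y
\]
for $y\in\cH_\partial$, and $\mathsf I=\infty$ otherwise.
\end{proposition}

\begin{proof}
We first check exponential tightness. Let $Z_T=T^{-1}(\int_0^\infty\alpha_r^2B_r'[Y]^2\dd r)^{1/2}$. By \eqref{quad}, Lemma~\ref{L:B} and Minkowski's inequality,
\begin{equation}\label{ZT}
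\|Z_T\|_p\le C(1+p/T),\qquad p\ge2 .
\end{equation}
Taking $p=MT$, $M\ge1$, gives $\PP_\vt(Z_T>eC(1+M))\le e^{-MT}$. The sets $\{f\in\mathcal C_0:\int\alpha_r^2f'(r)^2\dd r\le M\}$ are relatively compact. The determinant term of $\ell/T$ converges uniformly, so we may replace it by its limit. The coordinates of $\eta_T$ are Gaussian with variance at most $C/T$. This proves exponential tightness.

By \cite[Theorem~4.1.11, Lemma~1.2.18 and Corollary~4.2.6]{DZ}, it remains to show that the upper and lower exponential rates of shrinking neighbourhoods of $(y,F)$ both equal $\mathsf I(y,F)$. It suffices to use neighbourhoods that involve finitely many coordinates and finitely many values of $s$.

\medskip
\emph{Upper bound at $(0,f)$.} Fix an admissible $\nu$. We claim that for some $m$, the operator
\[
D_T=I-B_\vt+B_\nu+m\sum_{j\le m}\iota_T\mathsf e_j\otimes\iota_T\mathsf e_j
\]
is bounded below by a positive constant for all large $T$. Otherwise, for each $m$ there are $T_m\ge m$ and a unit vector $\psi_m$ at which the quadratic form is at most $1/m$. The contribution of the last term is then bounded, so $\iota_{T_m}^*\psi_m\to0$ weakly. By Lemma~\ref{L:ends}(ii), the form is at least $\inf(1-q_\vt+q_\nu)+o(1)$. This infimum is positive, a contradiction.

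The operator $D_T$ differs from $(1-q_\vt+q_\nu)(\Lambda)$ by bounded rank, and both are uniformly bounded above and below. Their log-determinants therefore differ by $O(1)$. By \eqref{szego} and Lemma~\ref{L:B},
\begin{equation}\label{laplace}
\E_\vt\exp\Big(-\int\ell\dd\nu-\frac{mT}2\sum_{j\le m}\eta_{T,j}^2\Big)
=\frac{\exp(\frac12\int\log\det\Sigma_s\,\nu(\mathrm ds))}{(\det\Sigma_\vt\det D_T)^{1/2}}
=e^{-T\Phi(\nu)+o(T)}.
\end{equation}
By Chebyshev's inequality, the local rate is at least $\Phi(\nu)-\int f\dd\nu$. It is thus at least $K^*(f)$.

\medskip
\emph{Lower bound at $(0,f)$.} Suppose $K^*(f)<\infty$, and fix a finite set of values of $s$. Maximise
\[
\Phi(\nu)-\int f\dd\nu-\frac\eps2|\nu|^2
\]
over the closure of the admissible measures on this set, where $|\nu|$ is the Euclidean norm. The function is upper semicontinuous, vanishes at $0$, and is at most $K^*(f)-\eps|\nu|^2/2$. So a maximiser exists, and it satisfies $\eps|\nu|^2\le2K^*(f)$.

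At a boundary point, the smooth even function $1+hq_\nu\ge0$ has a real zero of order at least two. Then $\frac{\mathrm d}{\mathrm dt}\Phi(t\nu)\to-\infty$ as $t\uparrow1$. The maximiser is therefore admissible. By \eqref{grad}, we have $L(s;g_\nu)=f(s)+O(\sqrt\eps)$ on the finite set, and $K(g_\nu)\le K^*(f)$.

Under $\PP^{g_\nu}$, the pair $(\eta_T,\ell/T)$ tends in probability to $(0,L(\cdot;g_\nu))$. For small $\eps$, \eqref{entropy} gives the required lower bound.

\medskip
\emph{General points.} Let $y\in\cH_\partial$, and translate $Y$ by $\sqrt T\ip{\iota_Ty}\cdot$. By Lemma~\ref{L:ends}(i), this adds $y+o(1)$ to $\eta_T$, and adds
\[
\tfrac12\ip{\sB_sy}y+T^{-1/2}Y(B_s\iota_Ty)+o(1)
\]
to $\ell(s)/T$. By the Cameron--Martin formula, the probability of the translate of an event is the integral, over that event, of
\[
\exp\Big(-T\Big[\tfrac12\ip{(I-\sB_\vt)y}y+T^{-1/2}Y((I-B_\vt)\iota_Ty)+o(1)\Big]\Big).
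\]
Only finitely many linear terms $T^{-1/2}Y(\cdot)$ occur. For any $\eps>0$ and large $T$, Lemma~\ref{L:ends}(i) writes each of them as a fixed finite combination of coordinates of $\eta_T$ plus $T^{-1/2}Y(v_T)$, with $\|v_T\|\le\eps$.

Given $\delta,M>0$, these terms are therefore smaller than $\delta$ whenever $\eta_T$ lies in a suitable neighbourhood of $0$, outside an exceptional event. Both the exceptional event and its translate have probability at most $e^{-MT}$. So the local rates at $(y,f+\frac12\ip{\sB_\cdot y}y)$ equal those at $(0,f)$ plus $\frac12\ip{(I-\sB_\vt)y}y$.

Finally, if $y\notin\cH_\partial$, the Gaussian law of the first $m$ coordinates gives a local rate of at least $c\sum_{j\le m}y_j^2$. This tends to infinity with $m$.
\end{proof}

\subsection{From the likelihood to its maximiser}

Define
\begin{equation}\label{rate}
\cJ(x)=\inf\Big\{\mathsf I(y,F):\ F(x)=\max_{[0,\infty]}F\Big\},\qquad x\in[0,\infty].
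\end{equation}
The constraint is closed in $(x,F)$ and $\mathsf I$ is good, so $\cJ$ is lower semicontinuous. The functions having a maximiser in a given closed subset of $[0,\infty]$ form a closed subset of $\mathcal C_0$. This gives the large deviation upper bound for $\mle$.

For the lower bound we must break ties. Let $O$ be an open neighbourhood of $x$. There is a regular $g$ with $L(x;g)>\max_{s\notin O}L(s;g)$. For $x>0$, take $g=h_x$ and use \eqref{ident}. For $x=0$, take $g=1+Mq_0$ with $M$ large, and use that $\int q_0q_s\dd\lambda$ is strictly decreasing in $s$.

If $(y,F)$ satisfies the constraint in \eqref{rate}, put $F_\eps=(1-\eps)F+\eps L(\cdot;g)$. Every function close to $F_\eps$ has all its maximisers in $O$. By convexity of $K^*$ and \eqref{KK},
\begin{equation}\label{mix}
\mathsf I(\sqrt{1-\eps}\,y,F_\eps)\le(1-\eps)\mathsf I(y,F)+\eps K(g).
\end{equation}
Letting $\eps\to0$ gives $\liminf T^{-1}\log\PP_\vt(\mle\in O)\ge-\cJ(x)$. This proves the first assertion of Theorem~\ref{T2}.

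\section{Identification of the rate function}\label{sec:rate}

Let $\nu_0\ge0$ be finitely supported, with total mass $m$. Put $\nu=\nu_0-m\delta_x$ if $x<\infty$, and $\nu=\nu_0$ if $x=\infty$. If $F$ is maximal at $x$, then $\int F\dd\nu\le0$. For admissible $\nu$, the definition of $K^*$ therefore gives
\begin{equation}\label{dual}
I-\sB_\vt+\sB_\nu\ge0\quad\Longrightarrow\quad\cJ(x)\ge\Phi(\nu).
\end{equation}

\subsection{Near the true value}

Fix $x\in(0,\infty)$ and put $g_t=h/(1-thq_x')$. The function $\phi_x$ is strictly concave, and
\begin{equation}\label{phi}
\phi_x'(t)=-\partial_sL(x;g_t),\qquad K(g_t)=\phi_x(t)-t\phi_x'(t),
\end{equation}
where $\phi_x'$ is the derivative in $t$. Suppose that $\phi_x'(t_*)=0$. Then $\cJ_0(x)=\phi_x(t_*)=K(g_{t_*})$, and we have two criteria.
\begin{itemize}
\item[(U)] If $L(\cdot;g_{t_*})$ is maximal at $x$, then $\cJ(x)\le\cJ_0(x)$. This follows from \eqref{KK}, with $y=0$.
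\item[(L)] Let $\mathrm{Lip}$ be a Lipschitz constant of $\sB_s$ near $x$. If $|t_*|\,\mathrm{Lip}\le1-\|\sB_\vt\|$, then $\cJ(x)\ge\cJ_0(x)$. This follows from \eqref{dual}, with $\nu=|t_*|(\delta_{x-\eps\operatorname{sgn}t_*}-\delta_x)/\eps$ and $\eps\downarrow0$.
\end{itemize}

Say that $F$ has a \emph{stable maximum} at $x$ if $x$ is its only maximiser on $[0,\infty]$, $F$ is $C^2$ near $x$, and $F''(x)<0$. A function that is close enough to $F$, uniformly and in $C^2$ near $x$, is then maximal at its only critical point near $x$.

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
For $x=\vt$ we have $t_*=0$. By the implicit function theorem, $t_*$ exists for nearby $x$ and tends to $0$ as $x\to\vt$. Since $\|\sB_\vt\|<1$, criterion (L) applies. By \eqref{ident}, $L(\cdot;h)$ has a stable maximum at $\vt$. By \eqref{phi}, $x$ is a critical point of the nearby function $L(\cdot;g_{t_*})$, so (U) applies too.
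\end{proof}

\subsection{The far tail}

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
By \eqref{dual}, $\cJ(\infty)\ge\cJ_\infty$. For the converse, maximise $\Phi$ over the measures $\nu\ge0$ on a fixed finite set. A maximiser exists because $\Phi(\nu)\le C|\nu|^{1/2}-c|\nu|$ there. By \eqref{grad} and the first order conditions, $L(\cdot;g_\nu)\le0$ on that set and $K(g_\nu)=\Phi(\nu)\le\cJ_\infty$.

The level sets of $K^*=\mathsf I(0,\cdot)$ are compact. The finite intersection property gives a function $f\le0$ with $K^*(f)\le\cJ_\infty$. Thus $\cJ(\infty)=\cJ_\infty$.

The explicit upper bound is $\cJ(\infty)\le K(1)=(\alpha-\vt)^2/(4\alpha)$. The lower one is the maximum over $t\ge0$ of
\[
\Phi(t\delta_\vt)=\tfrac12\big(\sqrt{\vt^2+t\mu^2}-\vt\big)-\tfrac t2(\alpha-\vt).
\]

\medskip
We turn to the upper bound in \eqref{far}, which we prove for $\cA_x$. Fix $\delta>0$ and $\nu\ge0$ of mass $m$, and let $\ell_x^*=\sup_{s\ge x}\ell(s)$. The Cauchy--Schwarz inequality gives $\ell_x^*\le TZ_Tx^{-1/2}$. By \eqref{ZT} with $p=T$, for large $x$,
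\[
\PP_\vt(\ell_x^*>\delta T)\le\big(C/(\delta\sqrt x)\big)^T\le x^{-T/4}.
\]
On $\cA_x\cap\{\ell_x^*\le\delta T\}$ we have $\int\ell\dd\nu\le m\delta T$. Tilting $\PP_\vt$ by $e^{-\int\ell\dd\nu}$ produces $\PP^\Sigma$ with $\Sigma=(I-B_\vt+B_\nu)^{-1}\le\Sigma_\vt$. By \eqref{B2}, $\|\Sigma-I\|_{\tr}=O(T)$. Since $\nu\ge0$, formula \eqref{laplace} holds without the penalty term. Proposition~\ref{P:tail} now gives
\[
\PP_\vt(\cA_x)\le x^{-T/4}+e^{-T(\Phi(\nu)-m\delta)+o(T)}x^{-3/16},
\]
with $o(T)$ independent of $x$. Choose $\nu$ nearly optimal, then $\delta$ small, and then $x_0$ large.

\medskip
We prove the lower bound for $\cD[0,x]$, splitting the interval at a constant $s_0$ and at $a_T=K_0n^6=O(T^6)$. For every fixed $s_0$, the function $(1-\eps)f+\eps L(\cdot;1)$ is negative on $[0,s_0]$. Proposition~\ref{P:LDP} and \eqref{mix} yield
\[
\PP_\vt(\cD[0,s_0])\ge e^{-T\cJ_\infty-o(T)}.
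\]
For the middle interval, take $g=h-\delta(1+\lambda)^{-b}$, with $b=\frac12+\frac1{50}$ and $0<\delta<\frac12$. Then $K(g)\le C\delta^2$. For $s\ge s_0(\delta)$,
\[
L(s;g)\le\frac1{2\pi}\int_0^\infty(g-1)q_s\dd\lambda\le C\alpha_s^{-2}-2c\delta\alpha_s^{-1-b}\le-c\delta\alpha_s^{-1-b}.
\]
Apply Lemma~\ref{L:LLN} with $\kappa=\frac32-\frac1{50}$. Since $a_T^{1+b-\kappa}=O(T^{6/25})=o(T^{1/3})$, we obtain $\PP^g(\cD[s_0,a_T])\to1$. By \eqref{entropy},
\[
\PP_\vt(\cD[s_0,a_T])\ge e^{-C\delta^2T-o(T)}.
\]
If $x>a_T$, Proposition~\ref{P:tail} bounds the probability for the last interval from below by $cx^{-3/16}$. Multiply these bounds using \eqref{GCI}, take $\delta$ small, and apply \eqref{sandwich}.
\end{proof}

\subsection{Dependence on the Hurst parameter}

\begin{proof}[Proof of Theorem~\ref{T2}(c)]
A time change multiplies $\cJ$ and $\cJ_0$ by the same factor. So we take $\vt=1/3$ and $x=1$, with $\mu$ small.

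\medskip
We first examine $L(\cdot;g_t)$, which does not involve the noise. Recall that
\begin{equation}\label{int}
\int_0^\infty\frac{\mathrm d\lambda}{(\lambda^2+a^2)(\lambda^2+b^2)}=\frac\pi{2ab(a+b)}.
\end{equation}
As $\mu\to0$, this gives
\[
4\mu^{-4}L(s;g_t)\longrightarrow L_t(s)=\frac9{s(3s+1)}-\frac{t(s+2)}{s(s+1)^2}-\frac1{4s^3}.
\]
The convergence holds with two derivatives in $s$, uniformly for bounded $t$ and $s\ge s_0>0$. The point $s=1$ is critical for $L_t$ exactly when $t=51/20$, so $t_*\to51/20$. Moreover,
\[
\frac7{80}-L_{51/20}(s)=\frac{(s-1)^2(21s^4+91s^3+88s^2+140s+20)}{80s^3(3s+1)(s+1)^2}.
\]
For $s\le s_0$ we use
\[
2\pi L(s;g_{t_*})\le\|q_s\|_{L^2}\big(\|g_{t_*}-1\|_{L^2}-\tfrac12\|q_s\|_{L^2}\big).
\]
Here $\|g_{t_*}-1\|_{L^2}\le C\mu^2$ and $\|q_s\|_{L^2}\ge c\mu^2\alpha_{s_0}^{-3/2}$, with absolute constants. The right side is negative if $s_0$ and $\mu$ are small. Hence, for small $\mu$, the function $L(\cdot;g_{t_*})$ has a stable maximum at $1$, and (U) applies.

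For Brownian noise $\|R_s\|\le1/s$. Thus $\|\sB_\vt\|$ and $\mathrm{Lip}$ are $O(\mu^2)$, criterion (L) applies, and $\cJ(1)=\cJ_0(1)$.

\medskip
Next we find a useful direction at the left end of the observation interval. Let the noise be a finite sum of independent scaled fBm's, so that $|\lambda\partial_\lambda\log w|\le1$. Let $O$ be the outer function in the upper half-plane with $|O|^2=2\pi w$ and $O(i)>0$. By the Beurling--Lax theorem (see \cite{DM}), $\hat\varphi\mapsto O\hat\varphi$ identifies $\cH_+$ isometrically with the Fourier image of $L^2(0,\infty)$. Under this identification,
\[
k_s=\kappa_sv_s,\qquad v_s(t)=\sqrt{2s}\,e^{-st},\qquad
\kappa_s^{-2}=2s\exp\int_\R\frac{\log(2\pi w(s\lambda))}{\pi(1+\lambda^2)}\dd\lambda .
\]
We drop the index $s=1$. Then $\|v\|=1$, $v'\perp v$, $\|v'\|=\frac12$ and $|\kappa'/\kappa|\le1$.

Put $\rho=\kappa\|r\|$, a number which is unchanged when $w$ is multiplied by a constant. For fBm, direct integration gives $4\rho^2=1/\sin\pi H$. For mixed fBm with $H>1/2$, the time change makes $w$ proportional to $a+|\lambda|^{1-2H}$, where $a\to0$ as the original $\vt$ tends to $0$. Then $4\rho^2\to1/\sin\pi H$. So it suffices to prove the strict inequality for fixed small $\mu$ and large $\rho$. In the next computation, $o(1)$ refers to $\rho\to\infty$, and the constants in $O(\mu)$ are absolute.

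Take the unit vector $y=(v+2v')/\sqrt2\in\cH_+$, and let $z=(\Sigma_1^+)^{-1}y$. This vector minimises $\|z-y\|^2+\mu^2\|Rz\|^2$. By \eqref{rk},
\[
\rho\,|\ip zv|\le\|Rz\|+\|z\|\le|\mu|^{-1}+1,
\]
so $\ip zv=o(1)$. The competitor $z_0=\sqrt2v'$ is orthogonal to $v$, so $\|Rz_0\|\le\|z_0\|\le1$. Comparing the two values of the functional gives
\[
\|z-z_0\|^2+\mu^2\|Rz\|^2\le\mu^2+o(1).
\]
Evaluating \eqref{Rz} at $\lambda=i$ gives $\ip{Rz}k=-\ip z{k'}$. Hence $\ip{Rz}v=-\ip z{v'}+o(1)$. Formula \eqref{Bprime} holds on $\cH_+$ as well, and $y-z=v/\sqrt2+(z_0-z)$. Therefore
\[
d:=\ip{\sB_1'y}y=-2\ip{Rz}{y-z}=\sqrt2\ip{z_0}{v'}+O(\mu)+o(1)=\tfrac12+O(\mu)+o(1).
\]
Since $\frac12\cdot\frac{51}{20}>1$, we have $t_*d>1$ for small $\mu$ and large $\rho$.

\medskip
Fix such a noise. Take $t<t_*$ close to $t_*$, so that $td>1$ and $\phi_1'(t)>0$. Put
\[
\theta=2\phi_1'(t)/d,\qquad F(s)=L(s;g_t)+\tfrac\theta2\ip{\sB_sy}y .
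\]
By \eqref{phi}, $F'(1)=0$. As $t\uparrow t_*$, $F$ tends to $L(\cdot;g_{t_*})$ uniformly and in $C^2$ near $1$. By stability, $F$ is maximal at $1$. Consequently
\[
\cJ(1)\le\mathsf I(\sqrt\theta\,y,F)\le K(g_t)+\frac\theta2
=\phi_1(t)-\phi_1'(t)\Big(t-\frac1d\Big)<\phi_1(t_*)=\cJ_0(1).\qedhere
\]
\end{proof}

\section{Asymptotic normality and convergence of moments}\label{sec:mom}

\begin{proof}[Proof of Theorem~\ref{T3}]
On $[\vt/2,2\vt]$, all derivatives of $R_s$ and $S_s$ are bounded uniformly in $T$. So the derivatives of $B_s-q_s(\Lambda)$ and $\Sigma_s-h_s(\Lambda)$ have bounded rank and norm there. Since $(\log\det\Sigma_s)'=\tr(\Sigma_sB_s')$, the proof of Lemma~\ref{L:LLN} applies to $\ell''$ on this interval and gives
\[
\Big\|\sup_{[\vt/2,2\vt]}|\ell''(s)-T\partial_s^2L(s;h)|\Big\|_p\le C_pT^{2/3}.
\]
By \eqref{ident} and \eqref{int},
\[
-\partial_s^2L(\vt;h)=\frac1{2\pi}\int_0^\infty(hq_\vt')^2\dd\lambda
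=\frac{2\vt^2}\pi\int_0^\infty\Big(\frac1{\lambda^2+\vt^2}-\frac1{\lambda^2+\alpha^2}\Big)^2\dd\lambda=\mathcal I(\vt).
\]
The score $\ell'(\vt)$ is a sum of independent centred $\chi^2_1$ variables with uniformly bounded coefficients. Its variance is $\frac12\tr\big((\Sigma_\vt B_\vt')^2\big)=T\mathcal I(\vt)+o(T)$. Hence $T^{-1/2}\ell'(\vt)$ converges in law to $\mathcal N(0,\mathcal I(\vt))$ and is bounded in every $L^p$.

Fix a small $\delta>0$. Let $E_T$ be the event that $|\mle-\vt|<\delta$ and $\ell''\le-T\mathcal I(\vt)/2$ on $[\vt-\delta,\vt+\delta]$. By Lemma~\ref{L:LLN}, \eqref{ident} and the bound on $\ell''$, the probability of $E_T^c$ decays faster than any power of $T$. On $E_T$, for an intermediate point $\bar s$,
\[
\sqrt T(\mle-\vt)=\frac{T^{-1/2}\ell'(\vt)}{-T^{-1}\ell''(\bar s)}.
\]
This gives the normal limit, and the convergence of all moments restricted to $E_T$. For fixed $x_0\ge\vt$, the contribution of $E_T^c$ to the moment of order $p$ is at most
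\[
o(1)+T^{p/2}\int_{x_0}^\infty px^{p-1}\,\PP_\vt(\mle>x)\dd x .
\]
By \eqref{far}, this tends to zero when $p<3/16$. For $p\ge3/16$ the moment is infinite by Theorem~\ref{T1}.

The same argument applies to the maximiser over $[0,e^{\gamma T}]$. It can exceed $x$ only on $\cA_x$, and the integral now stops at $e^{\gamma T}$. This gives convergence when $\gamma(p-\frac3{16})<\cJ_\infty$.

In the opposite case, choose $\gamma'<\gamma$ with $\gamma'(p-\frac3{16})>\cJ_\infty$. The restricted maximiser exceeds $e^{\gamma'T}$ on $\cD[0,e^{\gamma'T}]\setminus\cD[0,e^{\gamma T}]$. We proved \eqref{far} for both outer events in \eqref{sandwich}, so this difference has probability $\exp(-T(\cJ_\infty+\frac3{16}\gamma')+o(T))$. The moment of order $p$ therefore tends to infinity.
\end{proof}

\end{document}
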